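\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\large \bf Optimal sample size for unbiased selection\\ of sparse Gaussian graphical models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract.} A Gaussian graphical model records which pairs among $p$ Gaussian variables are conditionally dependent. When the sample size $n$ exceeds $p$, the partial correlation tests form the best unbiased procedure for selecting the graph under additive losses. For $n<p$ these tests do not exist, and the usual tests for sparse graphs are conservative or only asymptotically calibrated. We show that exactly unbiased and powerful procedures exist far below $n=p$, and we find how many observations they need. Let the graph have degree at most $d$, let the level be $\alpha$, and let each partial correlation of absolute value at least $\kappa$ be detected with probability at least $1-\alpha$. The smallest sample size for which an unbiased procedure achieves this is of order
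$$
\frac{\log(1/\alpha)}{\kappa^2}+\min\Big\{p,\ \frac{d\log(ep/d)}{\kappa^2\log(1/\kappa)}\Big\}.
$$
For $d\ge2$ and $\alpha,\kappa\le1/4$ the formula holds up to absolute constants if $d\le p^{1/4}$ or $d\kappa^2\le1$, and up to a factor $\log p$ otherwise. No condition on the spectrum of the covariance matrix is needed. It follows that exact unbiasedness can multiply the required sample size by a factor of order $d/\log d$, and that it is incompatible with asymptotic efficiency in high dimension.

\section{Introduction}

The graph of a Gaussian vector joins two variables when they are dependent given all the others. Gaussian graphical model selection (GGMS) is the problem of recovering this graph from observations. Kalyagin, Koldanov, Koldanov and Pardalos \cite{KKKP} asked which procedure is optimal for a fixed sample size. Using the multiple decision theory of Lehmann \cite{L57} and the tests of \cite{KKKP2}, they proved that thresholding the sample partial correlations has uniformly smallest additive risk among unbiased procedures. Their theory needs more observations than variables. They point out the practical interest of the case $n<p$ and leave it aside.

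For $n<p$ one assumes that the degrees of the graph are at most $d$. Asymptotically normal edge statistics are then available \cite{Liu,Ren,JvdG}. In particular, for bounded spectrum and $d\le p^{1/2-\epsilon}$, Ren, Sun, Zhang and Zhou \cite{Ren} obtained the optimal rate $n^{-1/2}+d\log p/n$ for an entry of the precision matrix. Their estimator is efficient when $d\log p=o(\sqrt n)$. Without spectral assumptions, Misra, Vuffray and Lokhov \cite{MVL} recover all edges of strength $\kappa$ from $O(d\kappa^{-2}\log p)$ observations. Lower bounds are given in \cite{WWR}. None of these results gives unbiasedness at a fixed sample size, which forces the probability of a false edge to be {\em equal} to $\alpha$ on a union of exponentially many models. Exact conditional methods \cite{CFJL,HJ} work for $n<p$, but they need the law of the covariates, a known graph, or additional unlabeled observations. For other nonstandard hypotheses, tests with constant null rejection probability are known to be irregular or to have poor power \cite{Linnik,Andrews}. To our knowledge, it was not known whether a powerful unbiased procedure exists when $n<p$ and the sparse graph is unknown.

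We construct such a procedure and prove a matching lower bound on its sample size. Both bounds come from one comparison. Let $k$ be the degree at which the logarithm of the dimension of the spherical harmonics in $\mathbb R^n$ reaches the order of $\log\binom pd$. Harmonics of higher degree are so numerous that a test built from them can be corrected to have level exactly $\alpha$ under every sparse null hypothesis. Harmonics of lower degree are reproduced, with exponentially small error, by statistics of sparse null models, so an unbiased test cannot use them. As a result, unbiased tests detect an edge when $n\kappa^2$ is of order $k$, and not earlier.

Section \ref{s2} fixes the notation and lists the standard facts that we use. Section \ref{s3} describes the decision problem and reduces unbiasedness to similarity. Section \ref{s4} constructs similar tests for individual edges. Section \ref{s5} bounds the power of every unbiased test. Section \ref{s6} combines these results into the main theorem, and Section \ref{s7} discusses what remains open.

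\section{Problem statement}\label{s2}

We observe $n$ independent copies of $X=(X_1,\ldots,X_p)\sim N(0,\Sigma)$, where $\Sigma$ is positive definite. An unknown mean can be removed by the Helmert transformation, and this changes the optimal sample size by at most one. Write $\Sigma^{-1}=(\sigma^{i,j})$ and $\rho^{i,j}=-\sigma^{i,j}/\sqrt{\sigma^{i,i}\sigma^{j,j}}$. The graph $G(\Sigma)$ consists of the pairs $(i,j)$ with $\rho^{i,j}\ne0$. The individual hypotheses are
$$
h_{i,j}:\ \rho^{i,j}=0,\qquad 1\le i<j\le p .
$$
Let $\Omega_d$ be the set of all $\Sigma$ for which $G(\Sigma)$ has maximal degree at most $d$. Throughout,
$$
2\le d<p,\qquad 0<\alpha\le1/4,\qquad 0<\kappa\le1/4,\qquad B=d\log(ep/d).
$$
The letters $c,C$, with or without indices, denote positive absolute constants. We use four standard facts.

\begin{itemize}
\item[(F1)] Let the rows of $(x,y)\in\mathbb R^{m\times2}$ be i.i.d.\ centered normal with correlation $\rho$, and let $r=x\cdot y/(|x||y|)$. Then $P(|r-\rho|\ge t)\le Ce^{-cmt^2}$ for $0<t\le1$. This is Bernstein's inequality \cite{V} applied to the three sample second moments.

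\item[(F2)] If $f$ is a polynomial of degree at most $\ell$ in Gaussian variables, with values in a Euclidean space, then $E\|f\|^4\le9^\ell(E\|f\|^2)^2$ (hypercontractivity, \cite{Janson}).

\item[(F3)] For $m\ge3$ the spherical harmonics of degree $j$ in $\mathbb R^m$ form an irreducible representation of $O(m)$, of dimension $\binom{m+j-1}{j}-\binom{m+j-3}{j-2}\ge\binom{m+j-2}{j}$. An integral operator with kernel $f(u\cdot\xi)$ acts on them as a scalar. This scalar is the integral of $f(u\cdot\xi)$ against a polynomial of degree $j$ in $u\cdot\xi$ (Funk--Hecke formula, \cite{DX}).

\item[(F4)] A polynomial in several vectors that is invariant under simultaneous orthogonal transformations is a polynomial in their inner products \cite{Weyl}.
\end{itemize}

\section{Multiple decision approach}\label{s3}

A selection procedure $\delta$ is a family of tests $\varphi_{i,j}$. It includes the edge $(i,j)$ when $h_{i,j}$ is rejected. Put $\pi_{i,j}(\Sigma)=E_\Sigma\varphi_{i,j}$. As in \cite{KKKP}, a false edge costs $1-\alpha$ and a missed edge costs $\alpha$. The expected total loss $w$ relative to a graph $S$ is
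$$
Risk(S,\Sigma;\delta)=(1-\alpha)\sum_{(i,j)\notin S}\pi_{i,j}(\Sigma)+\alpha\sum_{(i,j)\in S}(1-\pi_{i,j}(\Sigma)).
$$
The procedure is {\em $w$-unbiased on $\Omega_d$} if, for each $\Sigma\in\Omega_d$, this expression is minimized by $S=G(\Sigma)$. Adding $(i,j)$ to $S$ changes it by $\alpha-\pi_{i,j}$. Hence, as in \cite{L57,KKKP}, $w$-unbiasedness means that each test is unbiased: for all $\Sigma\in\Omega_d$,
\begin{equation}\label{unb}
\pi_{i,j}(\Sigma)\le\alpha\ \mbox{ if }\rho^{i,j}=0,\qquad \pi_{i,j}(\Sigma)\ge\alpha\ \mbox{ if }\rho^{i,j}\ne0 .
\end{equation}
The constant tests $\varphi_{i,j}\equiv\alpha$ satisfy (\ref{unb}), so we also require power:
\begin{equation}\label{pow}
\pi_{i,j}(\Sigma)\ge1-\alpha\quad\mbox{if }\Sigma\in\Omega_d\mbox{ and }|\rho^{i,j}|\ge\kappa .
\end{equation}
Let $n^*=n^*(p,d,\kappa,\alpha)$ be the smallest $n$ for which some procedure satisfies (\ref{unb}) and (\ref{pow}) for all pairs.

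We allow tests with values in $[0,1]$, which does not change $n^*$. Indeed, a test can be replaced by its conditional expectation given the Gram matrix of the columns of the data. The direction of the first column is uniform and independent of this matrix, so it can supply the randomization.

Call a test of $h_{1,2}$ {\em similar} if its expectation equals $\alpha$ for all $\Sigma\in\Omega_d$ with $\rho^{1,2}=0$. The next lemma shows that it suffices to construct similar tests.

\begin{lem}\label{double}
Let $\psi$ be a similar test based on $n$ observations. Then there is an unbiased test $\varphi$ based on $2n$ observations with $E_\Sigma\varphi\ge(E_\Sigma\psi)^2$ for all $\Sigma$.
\end{lem}

\pf Let $\psi',\psi''$ be the values of $\psi$ on the two halves of the sample. Put $\varphi=\psi'\psi''+\frac{\alpha}{1-\alpha}(1-\psi')(1-\psi'')\in[0,1]$. With $\pi=E_\Sigma\psi$,
$$
E_\Sigma\varphi=\pi^2+\frac{\alpha(1-\pi)^2}{1-\alpha}=\alpha+\frac{(\pi-\alpha)^2}{1-\alpha}.
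$$
The two expressions give the two claims. \eop

\section{Similar tests for individual hypotheses}\label{s4}

\begin{teo}\label{upper}
There is a constant $C_0\ge1$ with the following property. If
\begin{equation}\label{m}
C_0\Big(\frac{\log(1/\alpha)}{\kappa^2}+\frac{B}{\kappa^2\log(1/\kappa)}\Big)\le m<p,
\end{equation}
then there is a similar test of $h_{1,2}$, based on $2m$ observations, whose power is at least $1-\alpha/2$ at every $\Sigma\in\Omega_d$ with $|\rho^{1,2}|\ge\kappa$.
\end{teo}

The proof uses two lemmas about the unit sphere in $\mathbb R^m$, $m\ge3$, with its uniform probability measure $\omega$. The first removes the low harmonics from a two-sided correlation test.

\begin{lem}\label{flat}
Let $k\ge1$ and $0<\tau<1$ satisfy $4^k\sqrt2\,e^{-m\tau^2/4}\le\alpha/4$. There is a measurable function $f$ on $[-1,1]$ such that
$$
f(t)=1-9\alpha/8\ \mbox{ for }|t|\ge\tau,\qquad |f(t)|\le\alpha/2\ \mbox{ for }|t|<\tau,
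$$
and $\int f(u\cdot\xi)Q(u\cdot\xi)\,d\omega(\xi)=0$ for every unit vector $u$ and every polynomial $Q$ of degree at most $k$.
\end{lem}

\pf Let $Y$ be a spherical harmonic of degree $j$. Polar coordinates in (F2), together with Jensen's inequality for the radius, give $\|Y\|_4\le3^{j/2}\|Y\|_2$ on the sphere. Expand $Q(u\cdot\xi)$ in harmonics. Since $\sum_{j\le k}3^j\le4^k$, we get $\|Q\|_4\le2^k\|Q\|_2$. H\"older's inequality then gives $\|Q\|_2\le4^k\|Q\|_1$.

Integrate with respect to the law of $t=u\cdot\xi$. The set $A=\{|t|\ge\tau\}$ has probability at most $2e^{-m\tau^2/2}$. By the Cauchy--Schwarz inequality $\int_A|Q|\le(\alpha/4)\|Q\|_1$, so
$$
\Big|\int_AQ\Big|\le\frac\alpha2\int_{A^c}|Q| .
$$
By the Hahn--Banach theorem in $L^1(A^c)$, there is $g$ with $|g|\le\alpha/2$ and $\int_{A^c}gQ=\int_AQ$ for all such $Q$. Take $f=(1-9\alpha/8)(1_A-g1_{A^c})$. \eop

The second lemma makes the test exactly orthogonal to an arbitrary space of moderate dimension.

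\begin{lem}\label{correct}
Let $k,\tau$ be as in Lemma \ref{flat}. Let $W$ be a space of continuous functions on the sphere with $\dim W\le D$. Let $0<\epsilon<1$ and assume that
$$
N:=\binom{m+k-2}{k}\ge\frac{64D^3}{\alpha^2\epsilon^3}.
$$
Then there are sets $K_1,K_2$, each of measure at most $\epsilon$, and a function $\psi(u,\xi)\in[0,1]$ such that
\begin{equation}\label{orth}
\int(\psi(u,\xi)-\alpha)h(\xi)\,d\omega(\xi)=0\quad\mbox{for all }u\mbox{ and all }h\in W,
\end{equation}
and $\psi(u,\xi)\ge1-\alpha/4$ whenever $u\notin K_1$, $\xi\notin K_2$ and $|u\cdot\xi|\ge\tau$.
\end{lem}

\pf Let $T$ be the integral operator with kernel $f(u\cdot\xi)$. Its Hilbert--Schmidt norm is at most one. By (F3) it vanishes on harmonics of degree at most $k$, and every nonzero eigenvalue has multiplicity at least $N$. Hence $\|T\|_{\op}\le N^{-1/2}$ on $L^2(\omega)$.

Let $W_1=\{h\in W:\|h\|_1\le1\}$. By Auerbach's lemma, $W$ has a basis $h_i\in W_1$ in which all elements of $W_1$ have coordinates in $[-1,1]$. (A basis in $W_1$ with maximal absolute determinant has this property.) Therefore
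$$
H(\xi):=\sup_{h\in W_1}|h(\xi)|\le\sum_i|h_i(\xi)|,\qquad \int H\,d\omega\le D .
$$
The set $K_2=\{H>D/\epsilon\}$ has measure at most $\epsilon$. Let $\chi$ be the indicator of its complement, so that $\|\chi h_i\|_2^2\le D/\epsilon$. Put $\Delta(u)=\sup_{h\in W_1}|T(\chi h)(u)|$. Then
$$
\int\Delta\,d\omega\le\sum_i\|T(\chi h_i)\|_2\le D\sqrt{\frac{D}{\epsilon N}}\le\frac{\alpha\epsilon}8 .
$$
Thus $K_1=\{\Delta>\alpha/8\}$ has measure at most $\epsilon$.

For $u\in K_1$ put $\psi(u,\cdot)=\alpha$. For $u\notin K_1$ the functional $h\mapsto T(\chi h)(u)$ has norm at most $\alpha/8$ on $W\subset L^1(\omega)$. By the Hahn--Banach theorem it is given by integration against a function $g_u$ with $|g_u|\le\alpha/8$. Put
$$
\psi(u,\xi)=\alpha+f(u\cdot\xi)\chi(\xi)-g_u(\xi).
$$
Then (\ref{orth}) holds. If $\chi(\xi)=1$ and $|u\cdot\xi|\ge\tau$, then $\psi\in[1-\alpha/4,1]$. Otherwise $|\psi-\alpha|\le5\alpha/8$. \eop

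In our application $W$ is spanned by finitely many functions that depend continuously on a matrix $\mathbf Z$. The suprema can be taken over their rational combinations, so $H$ and $\Delta$ are jointly measurable. The function $g_u\in L^2(\omega)$ can be chosen measurably in $(\mathbf Z,u)$ by von Neumann's selection theorem.

\medskip
\noindent{\bf Proof of Theorem \ref{upper}.} Put $\Lambda=B+\log(1/\alpha)$. Condition (\ref{m}) implies
\begin{equation}\label{mm}
m\kappa^2\ge C_0\log(1/\alpha),\qquad m\kappa\ge m\kappa^2\log(1/\kappa)\ge C_0\Lambda .
\end{equation}
The constant $C_0$ is chosen last. Since $m<p$, we may assume $4d\le p-2$.

{\em Step 1: preliminary regressions.} Following the regression approach of \cite{Ren}, let $Z=(X_3,\ldots,X_p)$ and write
$$
X_i=\beta_i\cdot Z+\varepsilon_i,\qquad i=1,2 .
$$
The pair $(\varepsilon_1,\varepsilon_2)$ is independent of $Z$ and has correlation $\rho^{1,2}$. Let $\sigma_i^2=\Var\,\varepsilon_i$. Each $\beta_i$ is supported on the neighbours of the nodes $1$ and $2$, so it has at most $2d$ nonzero entries. From the first $m$ observations compute the least squares estimator $b_i$ among vectors with at most $2d$ nonzero entries. We claim that, with probability at least $1-\alpha/16$,
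\begin{equation}\label{reg}
\Var\big((\beta_i-b_i)\cdot Z\big)\le C_1\sigma_i^2\Lambda/m,\qquad i=1,2,
\end{equation}
where the variance is taken with $b_i$ fixed.

This is the usual bound for best subset selection. There are at most $e^{4B}$ sets of $4d$ covariates. For each set the whitened design is a standard Gaussian $m\times4d$ matrix. Its smallest singular value is at least $\sqrt m/2$, except with probability $Ce^{-cm}$. The projection of the noise vector on its columns has squared length $\sigma_i^2\chi^2_{4d}$. By a union bound, with the stated probability the singular value bound holds for all sets and all these squared lengths are at most $C\sigma_i^2\Lambda$. By the least squares inequality, the error in the fitted values is at most twice as long as the noise projection for a set containing the supports of $b_i$ and $\beta_i$. This gives (\ref{reg}).

{\em Step 2: the test.} Let $x_1,x_2$ and $\mathbf Z=(z_3,\ldots,z_p)$ be the columns of the remaining $m$ observations. Put
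$$
y=x_1-\mathbf Zb_1,\qquad x=x_2-\mathbf Zb_2,\qquad v=y/|y|,\qquad u=x/|x| .
$$
Draw a unit vector $\xi$ whose density with respect to $\omega$ is proportional to $(v\cdot\xi)^{2m}$. Let $W$ be spanned by the monomials in $z_3\cdot\xi,\ldots,z_p\cdot\xi$ that have degree at most $2m$ and involve at most $4d$ of these variables. Then
$$
\dim W\le\binom p{4d}\binom{2m+4d}{4d}\le e^{8B}=:D .
$$
Take $\tau=\kappa/16$, $k=\lfloor10^{-4}m\kappa^2\rfloor$ and $\epsilon=e^{-(2C_1+10)\Lambda}$. For large $C_0$ the hypothesis of Lemma \ref{flat} follows from (\ref{mm}). So does that of Lemma \ref{correct}, because
$$
N\ge\big((m-1)/k\big)^k\ge\kappa^{-2k}\ge\exp(10^{-4}C_0\Lambda).
$$
Reject $h_{1,2}$ with probability $\psi(u,\xi)$. The function $\psi$ and the sets $K_1,K_2$ depend on the data only through $\mathbf Z$.

{\em Step 3: similarity.} Let $\rho^{1,2}=0$. Condition on the first $m$ observations, on $\mathbf Z$ and on $x_2$. Then $u$ is fixed and $y\sim N(\mu,\sigma_1^2I)$ with $\mu=\mathbf Z(\beta_1-b_1)$. The conditional density of $\xi$ is a polynomial of degree at most $2m$, invariant under the orthogonal maps that fix $\mu$. On the sphere it is therefore a polynomial of degree at most $2m$ in $\mu\cdot\xi$. It belongs to $W$, since $\beta_1-b_1$ has at most $4d$ nonzero entries. By (\ref{orth}) the conditional rejection probability is exactly $\alpha$. This step does not use (\ref{reg}).

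{\em Step 4: power.} Let $|\rho^{1,2}|\ge\kappa$. Condition on the first $m$ observations and assume (\ref{reg}). The rows of $(x,y)$ are i.i.d.\ centered normal, and their correlation $\rho'$ satisfies
\begin{equation}\label{rho}
|\rho'-\rho^{1,2}|\le2C_1\Lambda/m .
\end{equation}
The right side is at most $\kappa/2$. By (F1), $|u\cdot v|\ge\kappa/4$ except with probability $Ce^{-cm\kappa^2}$.

Write $\xi=tv+\sqrt{1-t^2}\,\xi'$. Given the data, $t^2$ has the beta distribution with parameters $m+\frac12$ and $\frac{m-1}2$, and $\xi'$ is a uniform unit vector orthogonal to $v$. Thus $|t|\ge1/2$ and $|u\cdot\xi'|\le\kappa/16$ except with probability $Ce^{-cm\kappa^2}$. These three inequalities imply $|u\cdot\xi|\ge\tau$.

Except with probability $Ce^{-cm}$ we also have $|\mathbf Z(\beta_i-b_i)|^2\le2C_1\sigma_i^2\Lambda$ for $i=1,2$. Given such a $\mathbf Z$, the density of $x$ with respect to $N(0,\sigma_2^2I)$ has second moment at most $e^{2C_1\Lambda}$. Under the latter law $u$ is uniform. The Cauchy--Schwarz inequality gives
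$$
P(u\in K_1\mid\mathbf Z)\le e^{C_1\Lambda}\sqrt\epsilon\le\alpha^5 .
$$
The same argument for $y$ gives $P(\xi\in K_2\mid\mathbf Z)\le\alpha^5$. For large $C_0$ all exceptional probabilities, including that of Step 1, add up to at most $\alpha/4$. The power is therefore at least $(1-\alpha/4)^2\ge1-\alpha/2$. \eop

\section{Power of unbiased tests for individual hypotheses}\label{s5}

Let $E_\rho$ denote expectation when all variances are one, $X_1$ and $X_2$ have correlation $\rho$, and all other correlations vanish. For $\rho\neq0$ the graph has the single edge $(1,2)$, and $\rho^{1,2}=\rho$. In this section $\varphi$ is any test of $h_{1,2}$ that satisfies (\ref{unb}) and is based on $n\ge3$ observations.

\begin{teo}\label{lower}
There is a constant $c_2$ with the following property. Let the integer $1\le k\le n$ satisfy
\begin{itemize}
\item[(i)] $n+k\min(k,d)\le c_2p$;
\item[(ii)] either $k\le d/2$, or $kd^2(1800\,n/k)^{8k/d}\le c_2p$.
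\end{itemize}
Then $|E_\rho\varphi-\alpha|\le\frac12(3/5)^k$ whenever $n\rho^2\le k/16$.
\end{teo}

Denote the columns of the data by $x,y,z_3,\ldots,z_p\in\mathbb R^n$. Expectations $E$ and norms $\|\cdot\|_2$ refer to $\rho=0$, when the columns are independent standard Gaussian vectors.

Call a graph $G$ a {\em boundary graph} if it does not contain $(1,2)$ and its degrees remain at most $d$ after this edge is added. Let $T_G$ consist of the squared lengths of all columns and the inner products of the pairs of columns joined in $G$. Let $\mathcal N$ be the linear span of the variables $g(T_G)$ that have all moments finite, where $G$ ranges over the boundary graphs.

\begin{lem}\label{neyman}
$E(\varphi-\alpha)h=0$ for all $h\in\mathcal N$. In particular $E\varphi=\alpha$ and $\|\varphi-\alpha\|_2\le1/2$.
\end{lem}

\pf Let $G$ be a boundary graph. Every $\Sigma$ with $G(\Sigma)\subset G$ is a limit of matrices in $\Omega_d$ with $\rho^{1,2}\ne0$. By continuity and (\ref{unb}), $E_\Sigma\varphi=\alpha$. These $\Sigma$ form an exponential family with an open natural parameter set, and $T_G$ is complete and sufficient for it. Hence $\varphi$ has Neyman structure \cite[Ch.~4]{LR}, that is, $E(\varphi\mid T_G)=\alpha$. \eop

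We shall approximate the likelihood ratio by an element of $\mathcal N$. Let $\mathcal F_j$ be the space of real homogeneous polynomials of degree $j$ in $\zeta\in\mathbb R^n$, with orthonormal basis $e_a=\zeta^a/\sqrt{a!}$, $|a|=j$. Its dimension is $D_j=\binom{n+j-1}j$, and $\sum_jD_jt^j=(1-t)^{-n}$. Up to a constant factor in the norm, $\mathcal F_j$ is the space of symmetric $j$-tensors. A matrix $\Gamma$ acts on it by $(\Gamma^{[j]}f)(\zeta)=f(\Gamma^T\zeta)$, which is the restriction of $\Gamma^{\otimes j}$.

Let $H_a$ be the orthonormal Hermite polynomials on $\mathbb R^n$, and put
$$
\eta_j(z)=\sum_{|a|=j}H_a(z)e_a\in\mathcal F_j .
$$
This is the part of degree $j$ in $\zeta$ of $\exp(z\cdot\zeta-|\zeta|^2/2)$, so $\eta_j$ commutes with orthogonal transformations. By Mehler's formula, the likelihood ratio of $E_\rho$ with respect to $E$ is
\begin{equation}\label{mehler}
q=\sum_{j\ge0}\rho^j\langle\eta_j(x),\eta_j(y)\rangle .
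\end{equation}
The terms are orthogonal and have squared norms $\rho^{2j}D_j$.

Let $\mathcal H_j\subset\mathcal F_j$ be the harmonic polynomials and $\Pi$ the orthogonal projection on them. For $j\le n$ we have $N_j:=\dim\mathcal H_j=D_j-D_{j-2}\ge D_j/2$. Define $Y_x\in\mathcal H_j$ by $\langle Y_x,f\rangle=f(x)$ for $f\in\mathcal H_j$. The {\em kernel} of an operator $A$ on $\mathcal H_j$ is $A(x,y)=\langle Y_x,AY_y\rangle$. We say that degree $j$ is {\em $r$-approximable} if there is an operator $A$ on $\mathcal H_j$, depending only on $z_3,\ldots,z_p$, such that
$$
A(x,y)\in\mathcal N,\qquad E\|A-I\|_{\HS}^2\le4^{-r}N_j .
$$

For low degrees we replace the edge $(1,2)$ by long paths. Similar sums over paths appear in higher order influence functions \cite{RLTV} and in \cite{KV}.

\begin{lem}\label{paths}
If $1\le j\le d/2$, $r\ge j$ and $n+jr\le cp$ with $c$ small enough, then degree $j$ is $r$-approximable.
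\end{lem}

\pf Let $\theta_3,\ldots,\theta_p$ be independent copies of $2e^{\mathrm it}$, independent of the data, where $t$ has density $(1+\cos t)/(2\pi)$ on $[0,2\pi]$. Then $E\theta_l=1$, and $E\theta_l^a=0$ for all integers $a\ge2$. Put
$$
V=I-\frac1{p-2}\sum_{l=3}^p\theta_lz_lz_l^T,\qquad U=E_\theta V^r,\qquad\Gamma=I-U,\qquad A=\Pi\Gamma^{[j]}\Pi,
$$
where $E_\theta$ averages over the $\theta_l$ only. The matrix $\Gamma$ is a real linear combination of products $z_{l_1}z_{l_1}^T\cdots z_{l_b}z_{l_b}^T$ with $b\ge1$ and {\em distinct} indices.

Expand $\Gamma^{\otimes j}$ into operators of rank one. Each resulting term of $A(x,y)$ is an invariant polynomial in $x$ and the $z_l$, multiplied by an invariant polynomial in $y$ and the $z_l$. By (F4) it is a polynomial in inner products other than $x\cdot y$. It is homogeneous in each column, of degree $j$ in $x$ and in $y$ and of degree at most $2j$ in each $z_l$. Each monomial is thus a function of $T_G$, for a graph $G$ without $(1,2)$ whose degrees are at most $j\le d-1$ at the nodes $1,2$ and at most $2j\le d$ elsewhere. Hence $A(x,y)\in\mathcal N$.

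For a real unit vector $a$, the number $a^TVa$ is an average of $p-2$ independent centered variables with bounded subexponential norm. Apply Bernstein's inequality and a $1/4$-net of size $9^n$ to the real and imaginary parts of $V$ (see \cite[Ch.~4]{V}). Integrating the tail gives, for $\ell\ge1$,
$$
\big(E\|V\|_{\op}^\ell\big)^{1/\ell}\le C\Big(\sqrt{\frac{n+\ell}p}+\frac{n+\ell}p\Big).
$$
For $\ell=2jr$ this is at most $1/4$. By Jensen's inequality $E\|U\|_{\op}^{2i}\le4^{-2ri}$ for $i\le j$. Since $\|A-I\|_{\op}\le\sum_{i=1}^j\binom ji\|U\|_{\op}^i$, we obtain $(E\|A-I\|_{\op}^2)^{1/2}\le2^j4^{-r}\le2^{-r}$. \eop

For higher degrees the paths are replaced by chains of cliques, and each column may carry several degrees of the polynomial. Put $s=\lfloor(d+1)/3\rfloor$, so that $d/4\le s\le d/2$.

\begin{lem}\label{chains}
Let $s\le j\le n$ and $\nu=\lceil10s(1800\,n/j)^{2j/s}\rceil$. If $r\ge1$ and $rs\nu\le p-2$, then degree $j$ is $r$-approximable.
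\end{lem}

\pf {\em Step 1: multiplication operators.} For $g\in\mathcal F_\ell$, $\ell\le j$, put $i=j-\ell$ and let $M_g:\mathcal F_i\to\mathcal F_j$ be multiplication by $g$. We claim that
\begin{equation}\label{hs}
\|M_gM_g^*\|_{\HS}^2\le36^\ell D_{j-\ell}\|g\|^4 .
\end{equation}
The inner product of polynomials equals $Ef(\zeta)\overline{f'(\zeta)}$, where $\zeta$ is a standard complex Gaussian vector. By Bessel's inequality $\|M_g^*M_ge_a\|^2\le E|g|^4|e_a|^2$. Sum over $|a|=i$, and use that $|\zeta|^2$ has the gamma distribution of shape $n$ and is independent of $\zeta/|\zeta|$. This gives
$$
\|M_gM_g^*\|_{\HS}^2=\|M_g^*M_g\|_{\HS}^2\le E\Big(|g|^4\frac{|\zeta|^{2i}}{i!}\Big)=\binom{n+2\ell+i-1}{i}E|g|^4 .
$$
The binomial coefficient is at most $(1+i/n)^{2\ell}D_i\le4^\ell D_i$. By (F2), $E|g|^4\le9^\ell\|g\|^4$. This proves (\ref{hs}).

{\em Step 2: a random polynomial.} Write $j=\ell_1+\cdots+\ell_s$ with $1\le\ell_i\le2j/s$. Take distinct columns $z_{(1)},\ldots,z_{(s)}$. For $J\subset\{1,\ldots,s\}$ put $\ell=\sum_{i\in J}\ell_i$ and
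$$
g_J=\Big(\frac{\prod_{i\in J}\ell_i!}{\ell!}\Big)^{1/2}\prod_{i\in J}\eta_{\ell_i}(z_{(i)})\in\mathcal F_\ell,\qquad v=g_{\{1,\ldots,s\}} .
$$
On any space $\mathcal F_b$ we have
$$
EM_{\eta_\ell(z)}M_{\eta_\ell(z)}^*=\sum_{|a|=\ell}\zeta^a\partial^a/a!=\binom b\ell I .
$$
Induction on $|J|$ gives $Eg_Jg_J^T=I$ on $\mathcal F_\ell$. Thus $E\|g_J\|^2=D_\ell$, and $E\|g_J\|^4\le9^\ell D_\ell^2$ by (F2). Since $v=\binom j\ell^{-1/2}g_Jg_{J^c}$,
$$
Q_J:=E(vv^T\mid z_{(i)},\,i\in J)=\binom j\ell^{-1}M_{g_J}M_{g_J}^* .
$$
We have $D_{j-\ell}D_\ell\le\binom j\ell D_j$ and
$$
\frac{D_\ell}{\binom j\ell}=\frac{n(n+1)\cdots(n+\ell-1)}{j(j-1)\cdots(j-\ell+1)}\le\Big(\frac{2en}j\Big)^\ell .
$$
Together with (\ref{hs}) these inequalities yield
\begin{equation}\label{qj}
E\|Q_J\|_{\HS}^2\le324^\ell D_{j-\ell}D_\ell^2\binom j\ell^{-2}\le D_j(1800\,n/j)^\ell .
\end{equation}

{\em Step 3: one block.} Take $s$ disjoint groups of $\nu$ columns. Let $\bar Q$ be the average of $vv^T$ over the $\nu^s$ ways of choosing $z_{(i)}$ from group $i$. Then $E\bar Q=I$. Two independent uniform choices agree exactly on $J$ with probability at most $\nu^{-|J|}$. In that case the expected Hilbert--Schmidt product of the two operators is $E\|Q_J\|^2_{\HS}$. By (\ref{qj}),
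$$
E\|\bar Q-I\|_{\HS}^2\le D_j\Big[\prod_{i=1}^s\Big(1+\frac{(1800\,n/j)^{\ell_i}}\nu\Big)-1\Big]\le D_j(e^{1/10}-1)\le\frac{N_j}4 .
$$
The operator $L=\Pi(I-\bar Q)\Pi$ on $\mathcal H_j$ is symmetric, and its law is invariant under conjugation by $O(n)$. By irreducibility $EL^2=\lambda I$, and the last bound gives $\lambda\le1/4$.

{\em Step 4: a chain of blocks.} Form independent copies $L_1,\ldots,L_r$ from disjoint blocks of $s\nu$ columns, and put $A=I-L_1\cdots L_r$. Then $E\|A-I\|_{\HS}^2=\lambda^rN_j\le4^{-r}N_j$. When the product is expanded the identity cancels. Hence $A(x,y)$ is a linear combination of terms
$$
\langle Y_x,v_1\rangle\langle\Pi v_1,v_2\rangle\cdots\langle\Pi v_{b-1},v_b\rangle\langle v_b,Y_y\rangle,\qquad b\ge1,
$$
where $v_1,\ldots,v_b$ are built from disjoint sets $S_1,\ldots,S_b$ of $s$ columns. Apply (F4) to each factor. The term is a polynomial in $T_G$, where $G$ joins all pairs within each $S_i$ and all pairs from consecutive members of the sequence $\{1\},S_1,\ldots,S_b,\{2\}$. The nodes $1,2$ have degree $s\le d-1$, and the other degrees are at most $3s-1\le d$. So $G$ is a boundary graph. \eop

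\noindent{\bf Proof of Theorem \ref{lower}.} Put $r=k+1$. For small $c_2$ every degree $j\le k$ is $r$-approximable, by some operator $A_j$. For $j=0$ take $A_0=I$. For $1\le j\le d/2$ use (i) and Lemma \ref{paths}. For $d/2<j\le k$ use (ii) and Lemma \ref{chains}. The latter applies because $j\log(1800\,n/j)$ increases for $j\le n$, so that $rs\nu\le6kd^2(1800\,n/k)^{8k/d}$.

Let $q_k$ be the sum of the terms $j\le k$ in (\ref{mehler}). By (F4) it is a polynomial in $|x|^2$, $|y|^2$ and $x\cdot y$, of degree at most $k$ in the last variable. The kernel $I_j(x,y)$ of the identity on $\mathcal H_j$ is a zonal harmonic. It equals a nonzero multiple of $(x\cdot y)^j$, plus lower powers of $x\cdot y$ multiplied by powers of $|x|^2|y|^2$. Therefore
$$
q_k=\sum_{j\le k}\gamma_jI_j(x,y),
$$
where the $\gamma_j$ are polynomials in $|x|^2$ and $|y|^2$. Put $h=\sum_{j\le k}\gamma_jA_j(x,y)\in\mathcal N$.

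Integrate first over the directions of $x$ and $y$. Kernels of different degrees are then orthogonal. The mean square of a kernel of degree $j$ is the squared Hilbert--Schmidt norm of its operator, times a factor that depends only on $j,n,|x|,|y|$. Consequently
$$
\|q_k-h\|_2^2=\sum_{j\le k}\frac{E\|A_j-I\|^2_{\HS}}{N_j}\,\|\gamma_jI_j\|_2^2\le4^{-k-1}\|q_k\|_2^2\le4^{-k-1}(1-\rho^2)^{-n}.
$$
Also $\|q-q_k\|_2^2=\sum_{j>k}\rho^{2j}D_j\le4^{-k-1}(1-4\rho^2)^{-n}$. Since $\rho^2\le k/(16n)\le1/16$, we have $(1-4\rho^2)^{-n}\le e^{k/3}$. By Lemma \ref{neyman},
$$
|E_\rho\varphi-\alpha|=|E(\varphi-\alpha)(q-h)|\le\tfrac12\,2^{-k}e^{k/6}\le\tfrac12(3/5)^k .
$$
\eop

The next bound is weaker, but it has no restriction on $d$. It uses the product of random projections from the randomized Kaczmarz method \cite{SV}.

\begin{lem}\label{all}
If $n\le c\min\{p/\log p,\ d/\kappa^2\}$ with $c$ small enough, then $E_\kappa\varphi<3/4$.
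\end{lem}

\pf Put $k=\lfloor d/2\rfloor\ge d/3$, $u_l=z_l/|z_l|$ and $\Gamma=I-\prod_{l=3}^p(I-u_lu_l^T)$. Then $\|\Gamma\|_{\op}\le2$ and
$$
E\|\Gamma-I\|_{\HS}^2=n(1-1/n)^{p-2}\le p^{1-1/(3c)} .
$$
Given $\Gamma$, let $q_\Gamma$ be the likelihood ratio of the Gaussian law of $(x,y)$ with standard marginals and cross-covariance $\kappa\Gamma$. The singular value decomposition and Mehler's formula give
$$
q_\Gamma=\sum_{j\ge0}\kappa^j\langle\eta_j(x),\Gamma^{[j]}\eta_j(y)\rangle .
$$
The terms with $j\le k$ belong to $\mathcal N$, by the argument of Lemma \ref{paths} with $u_l$ in place of $z_l$. For small $c$ the remainder has squared norm at most
$$
\sum_{j>k}(4\kappa^2)^jD_j\le2^{-k-1}(1-8\kappa^2)^{-n}\le2^{-k-1}e^{48ck}\le0.36 .
$$
Hence $|E(\varphi-\alpha)q_\Gamma|\le0.3$. Take $\rho=\kappa$ in (\ref{mehler}). The covariance matrices corresponding to $q$ and $q_\Gamma$ have spectra in $[1/2,3/2]$, so their Kullback--Leibler divergence is at most $C\|\Gamma-I\|^2_{\HS}$. Pinsker's inequality gives $E|q-q_\Gamma|\le CE\|\Gamma-I\|_{\HS}\le0.1$ for small $c$. Thus $E_\kappa\varphi\le\alpha+0.4<3/4$. \eop

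\section{Optimal sample size of unbiased procedures}\label{s6}

We can now prove the main theorem. Put
$$
R=\min\Big\{p,\ \frac{d\log(ep/d)}{\kappa^2\log(1/\kappa)}\Big\}.
$$

\begin{teo}\label{main}
Let $2\le d<p$ and $0<\alpha,\kappa\le1/4$. If
\begin{equation}\label{side}
d\le p^{1/4}\qquad\mbox{or}\qquad d\kappa^2\le1,
\end{equation}
then
$$
c\Big(\frac{\log(1/\alpha)}{\kappa^2}+R\Big)\le n^*(p,d,\kappa,\alpha)\le C\Big(\frac{\log(1/\alpha)}{\kappa^2}+R\Big).
$$
Without (\ref{side}) the upper bound remains true, and the lower bound holds with $R/\log p$ in place of $R$.
\end{teo}

The second alternative in (\ref{side}) is a natural one. A star with $d$ partial correlations equal to $\kappa$ exists only if $d\kappa^2<1$.

\medskip
\pf {\em Upper bound.} Let $m$ be the left side of (\ref{m}), rounded up. If $m<p$, apply Theorem \ref{upper} and Lemma \ref{double} to every pair. This gives (\ref{unb}) and (\ref{pow}) with $4m$ observations, which is of the required order.

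If $m\ge p$, then $p\le C(\kappa^{-2}\log(1/\alpha)+R)$. Use the partial correlation tests of \cite{KKKP}, which are unbiased, with $n=p+\lceil C\kappa^{-2}\log(1/\alpha)\rceil$. The sample partial correlation has the law of $r$ in (F1), with $n-p+1$ rows and $\rho=\rho^{i,j}$. By (F1) the critical value is at most $\kappa/2$, and by (F1) again (\ref{pow}) holds.

{\em Lower bound.} Let $\varphi=\varphi_{1,2}$ satisfy (\ref{unb}) and (\ref{pow}). Then $E_0\varphi\le\alpha$ and $E_\kappa\varphi\ge1-\alpha\ge3/4$. The data processing inequality for the Kullback--Leibler divergence gives
$$
-\frac n2\log(1-\kappa^2)\ge(1-2\alpha)\log\frac{1-\alpha}\alpha .
$$
Hence $n\ge c\kappa^{-2}\log(1/\alpha)$ and $n\ge3$. Since $B\le2d\log p$, Lemma \ref{all} gives $n\ge cR/\log p$.

Now assume (\ref{side}), and suppose that $n\le c_0R$ for a small $c_0$. In particular $n\le c_0p$ and $p\ge1/c_0$. Put $k=\lceil16n\kappa^2\rceil\le n$. If $k>d/2$, then $k\ge2$ and $16n\kappa^2\le k\le32n\kappa^2$. In that case
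\begin{equation}\label{k}
1800\,n/k\le\kappa^{-6},\qquad k\log(1/\kappa)\le64c_0\,d\log p .
\end{equation}
We check conditions (i) and (ii) of Theorem \ref{lower}.

Let $d\le p^{1/4}$. Either $k\le d/2$ or (\ref{k}) holds, so $k\le d\log p$. Then $kd\le p^{1/2}\log p$, which gives (i). If $k>d/2$, then (\ref{k}) gives
$$
kd^2(1800\,n/k)^{8k/d}\le p^{3/4+3072c_0}\log p ,
$$
which gives (ii).

Let $d>p^{1/4}$, so that $d\kappa^2\le1$. Then $k\min(k,d)\le k+16nd\kappa^2\le17n$, which gives (i). Moreover $\log(1/\kappa)\ge\frac18\log p$. If $k>d/2$, then (\ref{k}) would give $k\le512c_0d$, which is impossible for small $c_0$. So $k\le d/2$, and (ii) holds.

Theorem \ref{lower} now gives $E_\kappa\varphi\le\alpha+0.3<3/4$, a contradiction. Hence $n>c_0R$. \eop

Let $\Omega_{d,\kappa}$ be the set of $\Sigma\in\Omega_d$ whose nonzero partial correlations all have absolute value at least $\kappa$.

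\begin{cor}
For $\alpha=p^{-3}$ there is a procedure, $w$-unbiased on $\Omega_d$, that uses at most $C(\kappa^{-2}\log p+R)$ observations and selects the true graph with probability at least $1-1/p$ on $\Omega_{d,\kappa}$. Conversely, assume (\ref{side}) and let $\alpha\le1/4$ be arbitrary. Every procedure that is $w$-unbiased on $\Omega_d$ and selects the true graph with probability at least $3/4$ on $\Omega_{d,\kappa}$ needs at least $c(\kappa^{-2}\log p+R)$ observations.
\end{cor}

\pf The first statement follows from Theorem \ref{main} and a union bound over the pairs. For the second, note that the proof of $n>c_0R$ used only (\ref{unb}) and $E_\kappa\varphi\ge3/4$. The bound $n\ge c\kappa^{-2}\log p$ holds for all procedures, by Fano's inequality for the graphs with at most one edge, as in \cite{WWR}. \eop

\section{Concluding remarks}\label{s7}

Under (\ref{side}), Theorem \ref{main} shows when sparsity helps an unbiased procedure. If $R=p$, the procedure of \cite{KKKP}, which ignores sparsity, already has the optimal order of sample size. If $R$ and $\kappa^{-2}\log(1/\alpha)$ are much smaller than $p$, unbiased selection is possible with far fewer observations than variables.

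The theorem also measures the cost of unbiasedness. By (\ref{reg}), (\ref{rho}) and (F1), the simple test $|u\cdot v|\ge\kappa/2$ has both error probabilities at most $\alpha$ once $C(\kappa^{-2}\log(1/\alpha)+B/\kappa)\le m<p$. This corresponds to the rate in \cite{Ren}. Take $4\le d\le p^{1/4}$ and $\kappa=1/d$. Then $O(d^2\log p)$ observations suffice to recover the graph, while an unbiased procedure needs a number of order $d^3\log p/\log d$.

The loss is also visible in local power. Let $d\to\infty$, $n=o(p)$ and $d\log p=o(\sqrt n)$. The test of \cite{Ren} is then asymptotically efficient against $\rho=t/\sqrt n$. By Theorem \ref{lower} with $k=\lfloor d/2\rfloor$, the power of every exactly unbiased test against these alternatives tends to $\alpha$. The same holds for every similar test, since only the conclusion of Lemma \ref{neyman} was used.

Our optimality concerns the order of the worst-case sample size, and is not the uniform optimality proved in \cite{KKKP}. The procedure uses $d$ and $\kappa$, its constants are large, and it involves a function space whose dimension is exponential in $d\log(ep/d)$. We do not know whether the same sample size can be attained in polynomial time, or whether the factor $\log p$ can be removed when (\ref{side}) fails.

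\end{document}
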